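\documentclass[3p]{elsarticle}
\usepackage{amsthm,amssymb,amsmath,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\mach}{\mathbf{u}}
\newcommand{\cond}[1]{\operatorname{cond}\left(#1\right)}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\err}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{Evaluation in Bernstein form in \(K\) times the working precision\\
at a cost sublinear in \(K\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \(K\)-compensated de Casteljau algorithm evaluates a polynomial of degree
\(n\) at \(s\in[0,1]\) in \(\Theta(n^2K^2)\) flops. Its relative error bound is
about \(\mach+3^K\binom nK\mach^K\cond{p,s}\), where \(\mach\) is the unit
round-off. We give a different algorithm with relative error at most
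\(\mach+\mach^K\cond{p,s}\) that takes \(\mathcal O(n(K\log K)^{2/3})\)
operations in the working precision. This is asymptotically less than the cost
of \(n\) additions of \(K\)-word numbers. If \(s\) is at least a fixed power of
\(\mach\), the exponent \(2/3\) drops to \(1/2\). A second algorithm, given one
random prime, has relative error at most \(\mach\) with probability at least
\(1-\mach\), whatever the condition number. It takes
\(\mathcal O(n^2\log^3n)\) operations, and \(\mathcal O((n\log n)^{3/2})\) under
the same restriction on \(s\). We assume that \(n\), \(K\) and the exponents of
the data are at most \(1/\mach\) in magnitude, and that the result does not
underflow or overflow. The algorithms use comparisons, exponent operations and
indexed memory, all of which are counted.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Curves and surfaces in geometric design are built from polynomials
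\[
p(s)=\sum_{j=0}^n b_jB_{j,n}(s),\qquad B_{j,n}(s)=\binom nj(1-s)^{n-j}s^j,
\qquad s\in[0,1].
\]
The sensitivity of \(p(s)\) to the coefficients is measured by
\(\cond{p,s}=\widetilde p(s)/|p(s)|\), where
\(\widetilde p(s)=\sum_j|b_j|B_{j,n}(s)\). The de Casteljau algorithm takes
\(\Theta(n^2)\) flops and has relative error \(\bigO{n\mach}\cond{p,s}\)
\cite{MP}, so it may return no correct digit near a root. Jiang, Li, Cheng and
Su \cite{Jiang} used error-free transformations to obtain the accuracy of twice
the working precision. Hermes \cite{Hermes} extended this to every \(K\). His
main theorem bounds the relative error of \texttt{CompDeCasteljauK} by
\begin{equation}\label{hermes}
\mach+\bigO{\mach^2}+\left[\left(3^K\binom nK+\bigO{n^{K-1}}\right)\mach^K
+\bigO{\mach^{K+1}}\right]\cond{p,s},
\end{equation}
and the algorithm takes \(\Theta(n^2K^2)\) flops.

Some of this cost is known to be avoidable. There are algorithms of linear cost
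in the working precision \cite{WC,VH}, and a compensated one \cite{DP}. In the
monomial basis there are \(K\)-fold Horner methods \cite{GLL,CG}. One can also
run a first order recurrence in multiple precision. If the multipliers occupy a
few words, this takes \(\bigO{nK}\) operations, and guard words remove the
dependence on \(n\) from the error bound. A method that carries a \(K\)-word
number through \(n\) steps cannot go below order \(nK\). Neither can rectangular
splitting \cite{PS,Johansson}, which saves long multiplications but keeps \(n\)
long additions.

Binary splitting \cite{CC}, and its truncated form \cite{GS,Mezzarobba}, does go
below \(nK\) when the data are rational numbers of small height. Floating point
numbers need not have small height. Two neighboring coefficients of very
different size already have a \(K\)-word sum, and \(1-s\) is long when \(s\) is
tiny. For arbitrary exponents one can compute every term exactly and add the
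terms in sorted order \cite{DDHK}, but writing down the terms takes at least
order \(n^2\) operations.

We go below \(nK\) for arbitrarily scaled data. Under the size assumption
\eqref{H} below, and if the result does not underflow or overflow, our algorithm
satisfies
\begin{equation}\label{goal}
\frac{|p(s)-\mathtt{result}|}{|p(s)|}\leq\mach+\mach^K\cond{p,s}
\end{equation}
for every \(K\in\{1,2,\ldots,\infty\}\), where \(\mach^\infty=0\). Unlike
\eqref{hermes}, this bound has no factor depending on \(n\) and no unspecified
terms. Table~\ref{tab} gives the cost.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Additional hypothesis & Bound \eqref{goal} &
  Error \(\leq\mach\), probability \(\geq1-\mach\)\\
 & (Theorem~\ref{thm:main}) & (Theorem~\ref{thm:random})\\
\midrule
none & \(n\min\{(K\log K)^{2/3},n^2\}\) & \(n^2\log^3n\)\\
\(s\geq\mach^c\) & \(n\min\{(K\log K)^{1/2},n\}\) & \((n\log n)^{3/2}\)\\
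\(|b_i|\leq\mach^{-c}|b_j|\) whenever \(b_j\neq0\) & \(n\log^2\min\{K,n\}\) &
  (not needed)\\
\bottomrule
\end{tabular}
\caption{Order of the number of operations. Here \(c\geq0\) is any fixed
constant.}\label{tab}
\end{table}

The main contributions are the bounds in terms of \(K\) in the first two rows,
and the last column. For example, when \(s\geq\mach^c\), full accuracy at any
condition number is obtained, with high probability, at asymptotically lower
cost than the \emph{uncompensated} de Casteljau algorithm. The other entries
adapt known methods. The third row is truncated binary splitting, and the
deterministic bounds \(n^3\) and \(n^2\) come from the term by term method of
\cite{DDHK}. In the monomial basis the second row holds with no lower bound on
\(s\) (Theorem~\ref{thm:monomial}).

These results are asymptotic. Unlike \texttt{CompDeCasteljauK}, our algorithms
branch. We have not implemented them and make no claim about running times for
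small \(n\) and \(K\).

Section~\ref{sec:notation} fixes the cost model and collects facts about long
numbers. Section~\ref{sec:split} reviews binary splitting for the Bernstein
form and shows where it becomes slow. Section~\ref{sec:block} specifies and
analyzes the deterministic algorithm, and Section~\ref{sec:random} the
randomized one. The proofs of three technical lemmas are in the appendix.

\section{Basic notation and results}\label{sec:notation}

\subsection{Floating Point and Operation Counts}

We use binary floating point numbers with \(t\geq8\) significant bits, and
\(\mach=2^{-t}\). Rounding to nearest has relative error at most
\(\mach/(1+\mach)\) \cite{JR}. Since \(p(0)=b_0\) and \(p(1)=b_n\), we suppose
that \(0<s<1\), and also that some \(b_j\) is nonzero. The data are floating
point numbers
\[
s=x\,2^{-E},\qquad b_j=y_j2^{e_j},
\]
where \(x\) and \(|y_j|\) are integers in \([2^{t-1},2^t)\), except that
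\(y_j=e_j=0\) if \(b_j=0\). Thus \(E\geq t\). We put \(r=1-s\) and assume
throughout that
\begin{equation}\label{H}
2\leq n\leq1/\mach,\qquad E\leq1/\mach,\qquad|e_j|\leq1/\mach,\qquad
K\leq1/\mach\ \text{ or }\ K=\infty.
\end{equation}
In IEEE double precision the conditions on the exponents always hold.
Intermediate quantities will carry separate exponents, so only the final
rounding can underflow or overflow. We assume that it does not.

An \emph{operation} is one of the following: an arithmetic operation or
comparison in the working precision, rounding to an integer, reading or scaling
an exponent (\texttt{logB}, \texttt{scaleB}), or a memory access. Integers are
stored in base \(2^{\lfloor t/2\rfloor}\), one digit per floating point number,
so that digit arithmetic is exact. A \emph{word} is \(t\) bits. An integer is
\emph{short} if it has \(\bigO1\) words. All indices, addresses and exponents
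below are short, by \eqref{H}.

Constants in \(\mathcal O\) do not depend on \(n\), \(K\), \(t\) or the data.
They may depend on \(c\) where that constant occurs. We write \(\log\) for
\(\max(1,\log_2)\) and put \(M(\ell)=\ell\log\ell\).

\subsection{Multiword Arithmetic}

\begin{theorem}[\cite{Knuth}, Sections 4.3.1 and 4.3.3]
Consider integers of at most \(\ell\) words, where \(\log\ell=\bigO t\).
Addition, subtraction, comparison, shifting, and multiplication or division by a
short integer take \(\bigO\ell\) operations. General multiplication and division
with remainder take \(\bigO{M(\ell)}\) operations.
\end{theorem}

The multiplication uses a Fourier transform of length \(\bigO\ell\) on fixed
point numbers of \(\bigO{t+\log\ell}=\bigO t\) bits. The primitive roots of
unity of order a power of two, to this precision, are stored constants of the
format.

A \emph{long number} \(X2^f\) is stored as an integer significand \(X\) and a
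short exponent \(f\). To \emph{chop} it to \(L\) words, drop all but the leading
\(Lt\) bits of \(|X|\) and raise \(f\) accordingly. A shorter significand is left
as it is. The relative error is at most
\[
\varepsilon=2\mach^L.
\]
In \emph{\(L\)-word arithmetic}, sums and products are formed exactly and then
chopped, with one exception. If a summand is zero, or its leading bit is more
than \(Lt\) places below that of the other summand, then the other summand is
returned. The relative error in that case is at most
\(\mach^L/(1-\mach^L)\leq\varepsilon\). So a sum or product has relative error
at most \(\varepsilon\) and costs \(\bigO{M(L)}\). The value \(L=\infty\) means
exact arithmetic.

The symbol \(\err k\) denotes a product of at most \(k\) factors
\((1+\delta)^{\pm1}\) with \(|\delta|\leq\varepsilon\), possibly a different one
at each occurrence. If \(k\varepsilon<1\), then \cite[Lemma 3.1]{Higham}
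\begin{equation}\label{gamma}
|\err k-1|\leq\frac{k\varepsilon}{1-k\varepsilon}.
\end{equation}

\subsection{Sparse Summation}\label{sec:buckets}

Consider \(N\leq2\mach^{-2}\) terms \(X2^f\) with \(|X|<2^\lambda\), where
\(\lambda\geq t\). Put
\[
\Lambda=\lambda+3t,\qquad Z=2^\Lambda.
\]
A term belongs to \emph{bucket} \(k=\lfloor f/\Lambda\rfloor\). It then equals
\(X'Z^k\) for an integer \(X'\) with \(|X'|<2^\lambda Z\). Let \(V_k\) be the
sum of the integers \(X'\) in bucket \(k\). The sum of all the terms is
\(\sum_kV_kZ^k\). Since \(4N\leq2^{3t}\),
\begin{equation}\label{bucket}
\sum_k|V_k|\leq\sum_{\text{all terms}}|X'|\leq Z^2/4.
\end{equation}
Storing only the occupied buckets gives a sparse accumulator like that of
Goodrich and Eldawy \cite{GE}, here with long digits.

\begin{lemma}\label{lem:sum}
For finite \(L\), an algorithm \texttt{SparseSum} returns a long number of at
most \(L\) words that equals the sum of the terms times \(\err2\). It takes
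\(\bigO{N(\lambda/t+\log N)+L}\) operations.
\end{lemma}

The algorithm and the proof are in \ref{app}.

\section{Binary splitting in Bernstein form}\label{sec:split}

Put \(\alpha_j=(n-j)s\) and \(\beta_j=jr\). For a block \(I\) of consecutive
indices in \(\{0,\ldots,n\}\), define
\begin{equation}\label{ARS}
A_I=\prod_{h\in I}\alpha_h,\qquad R_I=\prod_{h\in I}\beta_h,\qquad
S_I=\sum_{j\in I}b_j\prod_{\substack{h\in I\\h<j}}\alpha_h
\prod_{\substack{h\in I\\h>j}}\beta_h.
\end{equation}
For the full block, the weight of \(b_j\) is
\(\frac{n!}{(n-j)!}s^j\cdot\frac{n!}{j!}r^{n-j}=n!\,B_{j,n}(s)\). Hence
\[
S_{\{0,\ldots,n\}}=n!\,p(s).
\]
If \(I'\) immediately follows \(I\), then
\begin{equation}\label{merge}
A_{I\cup I'}=A_IA_{I'},\qquad R_{I\cup I'}=R_IR_{I'},\qquad
S_{I\cup I'}=S_IR_{I'}+A_IS_{I'}.
\end{equation}
Binary splitting starts from single indices and merges neighboring blocks in
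pairs until one block is left.

The last step, \texttt{Finish}, divides a long number \(\widehat S\) by \(n!\).
It computes \(n!\) by successive multiplications in \(5\)-word arithmetic, chops
\(\widehat S\) to five words, computes the leading \(5t\) bits of the quotient,
and rounds to nearest. This takes \(\bigO n\) operations.

\begin{lemma}\label{lem:finish}
If \(|\widehat S-S|\leq\mach^3|S|\), then
\(|\mathtt{Finish}(\widehat S)-S/n!|\leq\mach\,|S/n!|\).
\end{lemma}

\begin{proof}
Before the final rounding the quotient is \((\widehat S/n!)\err{n+1}\), with
\(\varepsilon=2\mach^5\). By \eqref{H} and \eqref{gamma},
\(|\err{n+1}-1|\leq\mach^3\). So the quotient is \((S/n!)(1+\theta)\) with
\(|\theta|\leq3\mach^3\). After rounding, the relative error is at most
\(\mach/(1+\mach)+3\mach^3(1+\mach)\). This is at most \(\mach\) because
\(3\mach(1+\mach)^2\leq1\).
\end{proof}

Binary splitting is fast when small blocks give short numbers, and this can fail
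in the first round. Take \(s=1/2\), \(b_{2i}=1\) and \(b_{2i+1}=\mach^K\). Then
\[
S_{\{2i,2i+1\}}=\tfrac12\left[(2i+1)+(n-2i)\mach^K\right]
\]
has about \(K\) words, so that round alone takes order \(nK\) operations. We
therefore start from larger blocks and evaluate each of them as a sparse sum.

\section{\(K\)-fold block evaluation}\label{sec:block}

\subsection{Algorithm Specified}

Let \(I=\{a,\ldots,a+m-1\}\). For \(0\leq i<m\), put
\[
g_i=\prod_{h=0}^{i-1}(n-a-h)\prod_{h=i+1}^{m-1}(a+h).
\]
This is an integer between \(1\) and \(n^{m-1}\), and
\[
A_I=s^m\prod_{h\in I}(n-h),\qquad R_I=r^m\prod_{h\in I}h,\qquad
S_I=\sum_{i=0}^{m-1}b_{a+i}\,g_i\,s^ir^{m-1-i}.
\]
We write these as sums of long numbers in one of two ways.

The \emph{dense expansion} is used only when \(s\) is at least a fixed power of
\(\mach\). Then \(E=\bigO t\), so \(z=2^E-x\) is short. From \(r=z2^{-E}\) we
get
\begin{equation}\label{dense}
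S_I=\sum_{i=0}^{m-1}\left[y_{a+i}\,g_i\,x^iz^{m-1-i}\right]2^{e_{a+i}-E(m-1)}.
\end{equation}
Each of \(A_I\) and \(R_I\) is a single term. All significands are below
\(2^\lambda\) in magnitude, with \(\lambda=m(t+E)\).

The \emph{sparse expansion} applies to every \(s\), because it never forms
\(r\). The binomial theorem gives
\begin{equation}\label{sparse}
S_I=\sum_{i=0}^{m-1}\sum_{l=0}^{m-1-i}
\left[(-1)^ly_{a+i}\,g_i\binom{m-1-i}{l}x^{i+l}\right]2^{e_{a+i}-E(i+l)}.
\end{equation}
Likewise \(R_I\) is a sum of \(m+1\) terms, and \(A_I\) is a single term. Here
we take \(\lambda=3mt\).

In both expansions a term has \(\bigO m\) words, however far apart the exponents
are. No sum has more than \(2n^2\leq2\mach^{-2}\) terms, so
Section~\ref{sec:buckets} applies. We label the dense expansion by \(d=2\) and
the sparse one by \(d=3\).

\begin{algorithm}[H]
\caption{\textit{Block evaluation of \(n!\,p(s)\).}}
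\begin{algorithmic}
\Function{\(\widehat S=\mathtt{BlockSum}\)}{$b,s,m,L,d$}
\State Cut \(\{0,\ldots,n\}\) into blocks of \(m\) indices (the last may be
  shorter)
\For{each block \(I\) and each of \(A_I,R_I,S_I\)}
  \State Generate the terms of expansion \(d\) exactly
  \State Chop to \(L\) words if there is one term; otherwise apply
    \texttt{SparseSum}
\EndFor
\While{more than one block remains}
  \State Pair neighboring blocks, leaving at most one unpaired
  \State Merge each pair by \eqref{merge} in \(L\)-word arithmetic
\EndWhile
\State \(\widehat S=\widehat S_{\{0,\ldots,n\}}\)
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Error bound and cost for polynomial evaluation}

\begin{lemma}\label{lem:error}
For \(L\geq3\), the output of \texttt{BlockSum} satisfies
\[
|\widehat S-n!\,p(s)|\leq11\,\mach^{L-1}\,n!\,\widetilde p(s).
\]
\end{lemma}

\begin{proof}
Let \(I\) be a union of \(\nu\) initial blocks formed by the algorithm. We claim
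that \(\widehat A_I=A_I\err{4\nu-2}\) and \(\widehat R_I=R_I\err{4\nu-2}\), and
that \(\widehat S_I\) is the sum in \eqref{ARS} with each summand multiplied by
a factor \(\err{4\nu-2}\). For \(\nu=1\) this follows from Lemma~\ref{lem:sum}.
In a merge, each summand receives the factors of the two halves, one factor from
a product, and at most one from a sum. The count is at most
\((4\nu-2)+(4\nu'-2)+2=4(\nu+\nu')-2\), which proves the claim.

There are at most \(n+1\) initial blocks, so
\[
\widehat S=n!\sum_{j=0}^nb_jB_{j,n}(s)\err{4n+2}.
\]
Since \((4n+2)\varepsilon\leq5n\cdot2\mach^L\leq10\mach^{L-1}\), the result
follows from \eqref{gamma}.
\end{proof}

\begin{lemma}\label{lem:cost}
For \(1\leq m\leq n+1\) and \(L=\bigO{1/\mach}\), \texttt{BlockSum} takes
\[
\bigO{nm^{d-1}+nM(L)/m}
\]
operations.
\end{lemma}

\begin{proof}
Consider the significands of \(S_I\) without the factor \(y_{a+i}\), which is
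multiplied in last. The first one is a product of \(\bigO m\) short integers and
costs \(\bigO{m^2}\). In \eqref{dense}, passing from \(i\) to \(i+1\) multiplies
the significand by
\[
\frac{(n-a-i)\,x}{(a+i+1)\,z}.
\]
In \eqref{sparse}, passing from \((i,0)\) to \((i+1,0)\), or from \((i,l)\) to
\((i,l+1)\), multiplies it by
\[
\frac{(n-a-i)\,x}{a+i+1}\qquad\text{or}\qquad-\frac{(m-1-i-l)\,x}{l+1},
\]
respectively. Each step is a multiplication and an exact division by short
integers, and costs \(\bigO m\). The terms of \(A_I\) and \(R_I\) are generated
in the same way.

A block has \(\bigO{m^{d-1}}\) terms, so generating them costs \(\bigO{m^d}\).
By Lemma~\ref{lem:sum}, summing them costs \(\bigO{m^d+L}\). There are
\(\bigO{n/m}\) blocks and \(\bigO{n/m}\) merges, and a merge costs
\(\bigO{M(L)}\).
\end{proof}

\begin{theorem}\label{thm:main}
Let \(s\in[0,1]\) and \(K\in\{1,2,\ldots,\infty\}\). Assume \eqref{H}, and that
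the final rounding does not underflow or overflow. The parameters of
\texttt{BlockSum} can be chosen so that
\(\mathtt{result}=\mathtt{Finish}(\widehat S)\) satisfies
\begin{equation}\label{main}
|p(s)-\mathtt{result}|\leq\mach\,|p(s)|+\mach^K\,\widetilde p(s)
\end{equation}
and the number of operations is
\begin{enumerate}
\item[(i)] \(\bigO{n\min\{(K\log K)^{2/3},n^2\}}\) with no further hypothesis;
\item[(ii)] \(\bigO{n\min\{(K\log K)^{1/2},n\}}\) if \(s\geq\mach^c\);
\item[(iii)] \(\bigO{n\log^2\min\{K,n\}}\) if \(|b_i|\leq\mach^{-c}|b_j|\) for
all \(i,j\) with \(b_j\neq0\).
\end{enumerate}
Here \(c\geq0\) is any fixed constant.
\end{theorem}

\begin{proof}
The choice \(L=K+2\) gives \eqref{main} for every block size. Indeed,
Lemma~\ref{lem:finish} with \(S=\widehat S\) and Lemma~\ref{lem:error} give
\[
|p(s)-\mathtt{result}|\leq\mach|p(s)|+(1+\mach)\left|\widehat S/n!-p(s)\right|
\leq\mach|p(s)|+12\,\mach^{K+1}\widetilde p(s),
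\]
and \(12\mach<1\).

\emph{Parts (i) and (ii).} Take \(d=3\) and \(d=2\), respectively. If
\(M(K+2)\leq n^d\), take \(L=K+2\) and \(m=\lceil M(L)^{1/d}\rceil\). By
Lemma~\ref{lem:cost} the cost is \(\bigO{nM(K)^{1-1/d}}\), which is also
\(\bigO{n^d}\).

Otherwise take \(m=n+1\) and \(L=4\). The cost is \(\bigO{n^d}\), which is now
also \(\bigO{nM(K)^{1-1/d}}\). There is only one block, so
\(\widehat S=n!\,p(s)\err2\) by Lemma~\ref{lem:sum}. Since
\(|\err2-1|\leq\mach^3\), Lemma~\ref{lem:finish} bounds the error by
\(\mach|p(s)|\).

\emph{Part (iii) when \(s\geq\mach^{c+2}\).} Take \(d=2\), \(m=1\) and
\(L=K+2\), which may be infinite. Each initial quantity is a single term with a
short significand, and costs \(\bigO1\).

Let \(e\) be the least \(e_j\) with \(b_j\neq0\). Then
\(|b_j|<2^{e+(c+1)t}\) for all \(j\). Consider a block \(I\) of \(k\) indices.
Products add stored exponents, sums keep one of the two, and chopping only
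raises them. By induction, nonzero values of \(\widehat A_I\) and
\(\widehat R_I\) have stored exponent at least \(-Ek\), and a nonzero
\(\widehat S_I\) has stored exponent at least \(e-Ek\). By the claim in the
proof of Lemma~\ref{lem:error},
\[
|\widehat A_I|,\ |\widehat R_I|\leq2n^k,\qquad
|\widehat S_I|\leq2k\,n^k\,2^{e+(c+1)t}.
\]
The bounds for \(\widehat S_I\) also hold for the two products that are added to
form it. Since \(E=\bigO t\) and \(n\leq2^t\), all these significands have
\(\bigO k\) words, even after alignment. So the merge that forms \(I\) costs
\(\bigO{M(\min\{k,L\})}\).

Round \(h\) has \(\bigO{n/2^h}\) merges, each with \(k\leq2^h\). The total cost
is of order
\[
n\sum_{h=1}^{\lceil\log(n+1)\rceil}2^{-h}M(\min\{2^h,L\}).
\]
A summand with \(2^h\leq L\) equals \(h\). Summands with \(2^h>L\) occur only if
\(L=\bigO n\), and they add up to \(\bigO{\log L}\). This gives (iii).

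\emph{Part (iii) when \(s<\mach^{c+2}\).} Now
\(B_{j+1,n}(s)/B_{j,n}(s)\leq ns/r\leq2\mach^{c+1}\). If \(b_{j_0}\) is the
first nonzero coefficient, then
\[
\sum_{j>j_0}|b_j|B_{j,n}(s)\leq4\mach\,|b_{j_0}|B_{j_0,n}(s),
\]
so \(\widetilde p(s)\leq2|p(s)|\). Take \(d=3\), \(m=1\) and \(L=5\). The cost
is \(\bigO n\) by Lemma~\ref{lem:cost}. By Lemma~\ref{lem:error},
\(\widehat S\) has relative error at most \(22\mach^4\leq\mach^3\), so
Lemma~\ref{lem:finish} bounds the error by \(\mach|p(s)|\).
\end{proof}

An algorithm satisfying \eqref{main} must distinguish \(b=0\) from every unit
vector, so it must read all the coefficients in the worst case. Part (iii) is
therefore optimal up to the squared logarithm.

\section{Removing the condition number}\label{sec:random}

For \(K=\infty\), parts (i) and (ii) of Theorem~\ref{thm:main} compute every
bucket of the full sum. Only a few buckets are needed, namely those at which the
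cancellation stops. We locate them by bisection, and check the cancellation
above a trial position modulo a random prime. Such fingerprints are classical
\cite{KR}, as is their use in a bisection to compare two integers \cite{Nisan}.
In our setting the digits are not available in advance, and the buckets overlap.

\subsection{Locating the leading digits}

Expand \(S=n!\,p(s)\) as one block, with \(a=0\) and \(m=n+1\). Use
\eqref{dense} under the hypothesis \(s\geq\mach^c\), and \eqref{sparse} in the
general case. Omit the terms with \(b_j=0\). In the notation of
Section~\ref{sec:buckets}, \(S=\sum_kV_kZ^k\) and \(\Lambda=\bigO{nt}\). The
bucket of a term is known from its exponent, without computing its significand.

Let \(k_1<\cdots<k_J\) list all \(k\) for which at least one of the buckets
\(k,k+1,k+2,k+3\) is occupied. Then \(J\leq4N\leq8\mach^{-2}\). Define integers
\begin{equation}\label{Hi}
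H_{J+1}=0,\qquad H_i=ZH_{i+1}+V_{k_i}\quad(1\leq i\leq J).
\end{equation}
This is Horner's rule with the long gaps shortened. As for lacunary polynomials
\cite{CKS}, no cancellation can take place across a long gap.

Let \(G_i\in[-Z^4/2,Z^4/2)\) be the residue of \(H_i\) modulo \(Z^4\). It
depends only on the at most four values \(V_{k_h}\) with \(i\leq h\leq i+3\).
Call the index \(i\) \emph{small} if \(|H_i|\leq Z^2\), and \emph{large}
otherwise.

\begin{lemma}\label{lem:locate}
\leavevmode
\begin{enumerate}
\item[(a)] If \(i+1\) is large, then \(i\) is large.
\item[(b)] If the index \(1\) is small, then \(S=0\).
\item[(c)] If \(i\) is large and \(i+1\) is small, then
\(|G_iZ^{k_i}-S|\leq\mach^3|S|\).
\end{enumerate}
\end{lemma}

\begin{proof}
If \(i+1\) is large, then \(|H_i|\geq Z^3-Z^2/4>Z^2\) by \eqref{bucket}. This
proves (a).

Suppose that \(k_i-1\) is not in the list. Then the buckets
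\(k_i,k_i+1,k_i+2\) are empty and \(k_i+3\) is occupied. All four are in the
list, so \(H_i=Z^3H_{i+3}\). Therefore
\begin{equation}\label{gap}
H_i=0\quad\text{if \(i\) is small and \(k_i-1\) is not in the list.}
\end{equation}
Next we show by downward induction that
\begin{equation}\label{prefix}
H_iZ^{k_i}=\sum_{k\geq k_i}V_kZ^k\quad\text{if \(i+1\) is small.}
\end{equation}
This is clear for \(i=J\). Let \(i<J\) and let \(i+1\) be small. Then \(i+2\) is
small by (a), so the right side equals \(V_{k_i}Z^{k_i}+H_{i+1}Z^{k_{i+1}}\).
Either \(k_{i+1}=k_i+1\), or \(H_{i+1}=0\) by \eqref{gap}. In both cases this is
\(H_iZ^{k_i}\).

If \(1\) is small, then so is \(2\), and \eqref{prefix} and \eqref{gap} give
\(S=H_1Z^{k_1}=0\). This proves (b).

In (c) we have \(|H_i|\leq Z^3+Z^2/4<Z^4/2\), so \(H_i=G_i\). By \eqref{prefix}
and \eqref{bucket},
\[
|G_iZ^{k_i}-S|\leq\frac{Z^{k_i+1}}4\leq\frac{|G_i|Z^{k_i}}{4Z}.
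\]
The error relative to \(|S|\) is thus at most \(1/(4Z-1)\leq\mach^3\).
\end{proof}

One bucket can be computed much faster than the whole sum, even if it contains
most of the terms.

\begin{lemma}\label{lem:bucket}
Any one \(V_k\) can be computed exactly in \(\bigO{n(n\log n)^{1/2}}\)
operations for the dense expansion, and in \(\bigO{n^2\log^2n}\) operations for
the sparse expansion.
\end{lemma}

The proof is in \ref{app}.

\subsection{Algorithm and error bound}

Let \(q\) be drawn uniformly from the primes in \((\mach^{-7},2\mach^{-7}]\).
This range depends only on the format. The prime is drawn beforehand,
independently of the data, and we do not count the cost of drawing it.

\begin{algorithm}[H]
\caption{\textit{Evaluation to full accuracy with a random prime.}}
\begin{algorithmic}
\Function{\(\mathtt{result}=\mathtt{SearchEval}\)}{$b,s,q$}
\State Sort the exponents of the terms and form \(k_1,\ldots,k_J\)
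\State Compute \(H_1,\ldots,H_J\) modulo \(q\)
\State \(i_-=0\), \(i_+=J+1\)
\While{\(i_+-i_->1\)}
  \State \(i=\lfloor(i_-+i_+)/2\rfloor\); compute \(G_i\) by
    Lemma~\ref{lem:bucket}
  \State \textbf{if} \(|G_i|\leq Z^2\) and \(G_i\equiv H_i\pmod q\)
    \textbf{then} \(i_+=i\) \textbf{else} \(i_-=i\)
\EndWhile
\State \(i=i_-\)
\State \textbf{if} \(i=0\) \textbf{then} \(\mathtt{result}=0\) \textbf{else}
  \(\mathtt{result}=\mathtt{Finish}(G_iZ^{k_i})\)
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Fix \(b\) and \(s\in[0,1]\). Assume \eqref{H}, and that the final rounding does
not underflow or overflow. With probability at least \(1-\mach\) over the choice
of \(q\),
\[
|p(s)-\mathtt{SearchEval}(b,s,q)|\leq\mach\,|p(s)|.
\]
For every \(q\), the number of operations is \(\bigO{n^2\log^3n}\). If
\(s\geq\mach^c\) for a fixed constant \(c\), it is \(\bigO{(n\log n)^{3/2}}\).
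\end{theorem}

\begin{proof}
Call a test in the loop \emph{correct} if it sets \(i_+=i\) exactly when \(i\)
is small. If all tests are correct, the loop ends with \(i_+=i_-+1\) small and
with \(i_-\) large or zero. The error bound then follows from
Lemmas~\ref{lem:locate} and~\ref{lem:finish}.

If \(i\) is small, then \(H_i=G_i\) and the test is correct. If \(i\) is large,
the test errs only when \(|G_i|\leq Z^2\) and \(q\) divides \(H_i-G_i\). In that
case \(H_i-G_i\neq0\), and \(|H_i-G_i|\leq Z^{J+2}\) by \eqref{bucket}.
Assumption \eqref{H} gives \(\Lambda\leq4\mach^{-2}\) for both expansions, so
\[
\log_2|H_i-G_i|\leq4\mach^{-2}\cdot9\mach^{-2}\leq\mach^{-5}.
\]
Hence \(H_i-G_i\) has at most \(\mach^{-5}/(7t)\) prime divisors above
\(\mach^{-7}=2^{7t}\).

A run in which all tests are correct examines at most
\(\lceil\log(J+1)\rceil\leq3t\) indices, and these do not depend on \(q\). In
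any run, the first incorrect test occurs at one of these indices. So at most
\(\mach^{-5}\) primes cause an incorrect test. For \(y\geq20.5\) there are more
than \(3y/(5\ln y)\) primes in \((y,2y]\) \cite[Corollary 3]{RS}. For
\(y=\mach^{-7}\), this exceeds \(\mach^{-7}/(9t)\geq\mach^{-6}\). The
probability of failure is therefore at most \(\mach\).

It remains to count operations. Sorting takes \(\bigO{N\log N}\), where
\(N=\bigO{n^{d-1}}\). Since \(q\) is short, a sum or product modulo \(q\) costs
\(\bigO1\). We tabulate modulo \(q\) the partial products that make up the
\(g_j\), and the first \(\bigO n\) powers of \(x\) and \(2^t\). We also tabulate
the powers of \(z\) in the dense case, and Pascal's triangle in the sparse case.
Each \(X'\) is a significand times \(2^\rho\) with \(0\leq\rho<\Lambda\), so the
tables give \(X'\bmod q\) in \(\bigO1\) operations. All the \(V_k\bmod q\), and
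then all the \(H_i\bmod q\) by \eqref{Hi}, take \(\bigO{n^{d-1}}\) operations.

Finally, there are \(\bigO{\log n}\) tests. Each uses Lemma~\ref{lem:bucket} at
most four times, together with \(\bigO n\) further operations. These tests
dominate the cost and give the stated bounds.
\end{proof}

The sparse expansion is needed only because \(1-s\) can be long. This does not
arise in the monomial basis.

\begin{theorem}\label{thm:monomial}
Let \(p(s)=\sum_jb_js^j\) and \(\widetilde p(s)=\sum_j|b_j||s|^j\), where
\(s=x2^{-E}\) is any nonzero floating point number and \(x\) may be negative.
Assume \eqref{H} with \(|E|\) in place of \(E\), and that the final rounding
does not underflow or overflow. Then \eqref{main} is attained in
\(\bigO{n\min\{(K\log K)^{1/2},n\}}\) operations. Given the random prime \(q\),
an error of at most \(\mach|p(s)|\) is attained with probability at least
\(1-\mach\) in \(\bigO{(n\log n)^{3/2}}\) operations.
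\end{theorem}

\begin{proof}
Take \(\alpha_j=s\) and \(\beta_j=1\) in \eqref{ARS}, and replace \(n!\) by
\(1\). Replace \eqref{dense} by
\(S_I=\sum_{i<m}[y_{a+i}x^i]\,2^{e_{a+i}-Ei}\), with \(\lambda=mt\). There are
\(m\) terms, one for each coefficient. Each has at most \(m\) words and is
generated in \(\bigO m\) operations. Both \(A_I\) and \(R_I\) are single terms.
The proofs for the dense expansion in Theorem~\ref{thm:main}(ii),
Lemma~\ref{lem:bucket} and Theorem~\ref{thm:random} now apply unchanged.
\end{proof}

\section{Future Work}

We do not know whether the exponents \(2/3\) and \(1/2\) in
Theorem~\ref{thm:main} can be lowered, since our only lower bound is linear in
\(n\). Nor do we know whether the costs in Theorem~\ref{thm:random} can be
reached deterministically. An implementation would show for which \(n\) and
\(K\) block evaluation overtakes the compensated algorithms.

\begin{thebibliography}{99}
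\bibitem{CG} T. R. Cameron, S. Graillat, Accurate Horner methods in real and
complex floating-point arithmetic, BIT Numer. Math. 64 (2024).
\bibitem{CC} D. V. Chudnovsky, G. V. Chudnovsky, Computer algebra in the service
of mathematical physics and number theory, in: Computers in Mathematics, Dekker,
1990, 109--232.
\bibitem{CKS} F. Cucker, P. Koiran, S. Smale, A polynomial time algorithm for
Diophantine equations in one variable, J. Symbolic Comput. 27 (1999) 21--29.
\bibitem{DP} J. Delgado, J. M. Pe\~na, Algorithm 960: POLYNOMIAL: an
object-oriented Matlab library of fast and efficient algorithms for polynomials,
ACM Trans. Math. Software 42 (2016).
\bibitem{DDHK} J. Demmel, I. Dumitriu, O. Holtz, P. Koev, Accurate and efficient
expression evaluation and linear algebra, Acta Numer. 17 (2008) 87--145.
\bibitem{GE} M. T. Goodrich, A. Eldawy, Parallel algorithms for summing
floating-point numbers, arXiv:1605.05436.
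\bibitem{GS} X. Gourdon, P. Sebah, Binary splitting method, online note, 2001.
\bibitem{GLL} S. Graillat, P. Langlois, N. Louvet, Algorithms for accurate,
validated and fast polynomial evaluation, Japan J. Indust. Appl. Math. 26 (2009)
191--214.
\bibitem{Hermes} D. Hermes, Compensated de Casteljau algorithm in \(K\) times
the working precision, Appl. Math. Comput. (2019), arXiv:1808.10387.
\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms,
2nd ed., SIAM, 2002.
\bibitem{JR} C.-P. Jeannerod, S. M. Rump, On relative errors of floating-point
operations: optimal bounds and applications, Math. Comp. 87 (2018) 803--819.
\bibitem{Jiang} H. Jiang, S. Li, L. Cheng, F. Su, Accurate evaluation of a
polynomial and its derivative in Bernstein form, Comput. Math. Appl. 60 (2010)
744--755.
\bibitem{Johansson} F. Johansson, Evaluating parametric holonomic sequences
using rectangular splitting, arXiv:1310.3741.
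\bibitem{KR} R. M. Karp, M. O. Rabin, Efficient randomized pattern-matching
algorithms, IBM J. Res. Develop. 31 (1987) 249--260.
\bibitem{Knuth} D. E. Knuth, The Art of Computer Programming, Vol. 2, 3rd ed.,
Addison-Wesley, 1997.
\bibitem{MP} E. Mainar, J. M. Pe\~na, Error analysis of corner cutting
algorithms, Numer. Algorithms 22 (1999) 41--52.
\bibitem{Mezzarobba} M. Mezzarobba, A note on the space complexity of fast
D-finite function evaluation, CASC 2012, LNCS 7442, 212--223.
\bibitem{Nisan} N. Nisan, The communication complexity of threshold gates, in:
Combinatorics, Paul Erd\H{o}s is Eighty, Vol. 1, 1993, 301--315.
\bibitem{PS} M. S. Paterson, L. J. Stockmeyer, On the number of nonscalar
multiplications necessary to evaluate polynomials, SIAM J. Comput. 2 (1973)
60--66.
\bibitem{RS} J. B. Rosser, L. Schoenfeld, Approximate formulas for some
functions of prime numbers, Illinois J. Math. 6 (1962) 64--94.
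\bibitem{VH} G. Valasek, A. L. Horv\'ath, Register-efficient linear-time
evaluation in the Bernstein basis, Comput. Graph. Forum 45 (2026) e70403.
\bibitem{WC} P. Wo\'zny, F. Chudy, Linear-time geometric algorithm for
evaluating B\'ezier curves, Comput.-Aided Des. 118 (2020) 102760.
\end{thebibliography}

\appendix
\section{Proof Details}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Sort the terms by bucket and compute the \(V_k\) of the occupied buckets
exactly. Then pass upward from the lowest occupied bucket, starting with the
carry \(\kappa=0\). At position \(k\), write
\[
V_k+\kappa=\xi_k+Z\kappa',\qquad-Z/2\leq\xi_k<Z/2,
\]
and carry the integer \(\kappa'\) to position \(k+1\). If \(|\kappa|<Z/2\), then
\eqref{bucket} gives \(|\kappa'|\leq Z/4+1<Z/2\). At an empty bucket we
therefore have \(\xi_k=\kappa\) and \(\kappa'=0\), and we jump to the next
occupied bucket, if there is one. At most \(2N\) positions are visited. The cost
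so far is \(\bigO{N(\lambda/t+\log N)}\), and the sum is exactly
\(\sum_k\xi_kZ^k\).

If all the digits \(\xi_k\) vanish, return zero. Otherwise let \(k_0\) be the
position of the highest nonzero digit. For every \(k'\),
\[
\sum_{k<k'}|\xi_k|Z^k\leq\frac{Z}{2(Z-1)}Z^{k'}\leq\frac47Z^{k'}.
\]
So the sum has magnitude at least \(\frac37Z^{k_0}\). Put
\(h=\lceil Lt/\Lambda\rceil\) and discard the digits below position \(k_0-h\).
The relative error is at most \(\frac43Z^{-h}\leq\varepsilon\).

Copy the remaining positive digits into one integer and the absolute values of
the negative digits into another, and subtract. This costs
\(\bigO{(h+1)\Lambda/t}=\bigO{L+\lambda/t}\). Chopping the difference to \(L\)
words contributes the second factor \(1+\delta\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bucket} for the dense expansion]
Each coefficient contributes at most one term. Replace by zero every coefficient
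whose term is not in bucket \(k\), and call the resulting polynomial \(p_k\).
Then \(n!\,p_k(s)=V_kZ^k\), and \(n!\,\widetilde p_k(s)\leq Z^{k+2}/4\) by
\eqref{bucket}. Apply \texttt{BlockSum} to \(p_k\) with
\[
d=2,\qquad L=\lceil2\Lambda/t\rceil+2=\bigO n,\qquad
m=\lceil(n\log n)^{1/2}\rceil.
\]
By Lemma~\ref{lem:cost} this takes \(\bigO{n(n\log n)^{1/2}}\) operations. Since
\(\mach^{L-2}\leq Z^{-2}\), Lemma~\ref{lem:error} gives
\[
|\widehat SZ^{-k}-V_k|\leq\tfrac{11}4\mach^{L-1}Z^2\leq\tfrac{11}4\mach
<\tfrac12.
\]
So \(V_k\) is the integer nearest to \(\widehat SZ^{-k}\).
\end{proof}

For the sparse expansion we use ordinary binary splitting, one coefficient at a
time.

\begin{lemma}\label{lem:window}
In the sparse expansion of \(n!\,p(s)\), the contribution of one coefficient
\(b_j\) to one \(V_k\) can be computed exactly in \(\bigO{M(n)\log n}\)
operations.
\end{lemma}

\begin{proof}
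Let \(b_j\neq0\), and let \(\tau_l\) be the term of \eqref{sparse} with indices
\((j,l)\). Its exponent decreases by \(E\) when \(l\) increases by one. So the
terms in bucket \(k\) form a range \(l_0\leq l<l_0+w\) with \((w-1)E<\Lambda\),
and this range is found in \(\bigO1\) operations. Suppose that it is not empty.

A product of \(\bigO n\) short integers can be formed by multiplying neighbors
in pairs. There are \(\bigO{\log n}\) rounds, each costing \(\bigO{M(n)}\). The
significand of \(\tau_{l_0}\) is an exact quotient of two such products, so it
costs \(\bigO{M(n)\log n}\). This settles the case \(w=1\).

Let \(w\geq2\). Then \(wE<2\Lambda=\bigO{nt}\). Put
\[
\alpha'_h=-(n-j-l_0-h)s,\qquad\beta'_h=l_0+h,\qquad
Q=\prod_{h=1}^{w-1}\beta'_h.
\]
Since \(\tau_{l_0+h+1}/\tau_{l_0+h}=\alpha'_h/\beta'_{h+1}\), we have
\[
\sum_{i=0}^{w-1}\tau_{l_0+i}=\frac{\tau_{l_0}S'}{Q},\qquad
S'=\sum_{i=0}^{w-1}\ \prod_{0\leq h<i}\alpha'_h\prod_{i<h<w}\beta'_h.
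\]
The sum \(S'\) has the form \eqref{ARS} with all coefficients equal to \(1\). We
compute it by merging in pairs with \eqref{merge}, in exact arithmetic. A block
of \(\nu\) indices gives numbers with stored exponent at least \(-E\nu\) and
magnitude at most \(\nu n^\nu\). Since \(E\geq t\geq\log n\), their significands
have \(\bigO{\nu E}\) bits. These length bounds add up to
\(\bigO{wE/t}=\bigO n\) words in each round. As \(M(\ell)/\ell\) is
nondecreasing, a round costs \(\bigO{M(n)}\).

Thus \(S'\) and \(Q\) cost \(\bigO{M(n)\log n}\). The required integer
\(\tau_{l_0}S'Z^{-k}/Q\) follows from one multiplication, one shift and one
exact division, all on \(\bigO n\) words.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bucket} for the sparse expansion]
Apply Lemma~\ref{lem:window} to each of the \(n+1\) coefficients and add the
results. This takes \(\bigO{nM(n)\log n}=\bigO{n^2\log^2n}\) operations.
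\end{proof}

\end{document}
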